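# A MINIMUM PRINCIPLE PROOF OF THE GEORGE–XU CONDITIONS FOR MINIMAX PREDICTIVE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_m(A\beta,\sigma^2I)$ be observed, with $\sigma^2$ known and $A$ of full column rank, and let the density of an independent $Y\sim N_n(B\beta,\sigma^2I)$ be estimated under Kullback–Leibler loss. George and Xu (2008) showed that a Bayes predictive density with finite marginals is minimax if these marginals, or their square roots, satisfy a superharmonicity condition. We give a short elementary proof. Either condition makes the log marginal a supersolution of a backward heat equation, and the risk comparison then follows from the second derivative test at a minimum. No canonical form, Stein identity, or differentiation of the risk is needed. The same argument gives their dominance statements, with a necessary correction to the exceptional case when $B$ does not have full column rank.

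## 1. INTRODUCTION

Consider two independent normal regressions with a common unknown coefficient vector $\beta\in R^p$,

$$X\sim N_m(A\beta,\sigma^2I),\qquad Y\sim N_n(B\beta,\sigma^2I). \tag{1}$$

The design matrices are fixed, $A$ has rank $p$, and $B$ is arbitrary. The variance is known, and we scale the data so that $\sigma^2=1$. Having seen $X=x$, we report a density $\hat p(y|x)$ for $Y$, which is judged by its Kullback–Leibler (KL) risk

$$R_{KL}(\beta,\hat p)=E_\beta\log\frac{p(Y|\beta)}{\hat p(Y|X)}. \tag{2}$$

A prior density $\pi$, possibly improper but not zero almost everywhere, leads to the Bayes predictive density

$$\hat p_\pi(y|x)=\frac{\int p(x|b)\,p(y|b)\,\pi(b)\,db}{\int p(x|b)\,\pi(b)\,db}. \tag{3}$$

When $\pi$ is proper, this rule minimizes the average risk (Aitchison, 1975). The choice $\pi_U\equiv1$ gives a rule $\hat p_U$ that is minimax with constant risk (Liang and Barron, 2004).

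Extending work of Komaki (2001) and George, Liang, and Xu (2006), George and Xu (2008, Thm. 1) gave two conditions under which $\hat p_\pi$ is at least as good as $\hat p_U$. Condition (i) is that certain marginal densities be superharmonic for a Laplacian weighted by the designs. Condition (ii) asks this only of their square roots. It is the weaker condition, and the one that admits proper priors (George et al., 2006, Example 2).

The original proof diagonalizes two covariance matrices and differentiates an expected log marginal with respect to each variance. It evaluates these derivatives, following George et al. (2006), by means of the heat equation, the posterior mean formula of Brown (1971), and the identity of Stein (1981). It then transforms back to the original coordinates. For superharmonic priors, Kobayashi and Komaki (2008, Sect. 3) also diagonalize and differentiate, but shorten the evaluation by using the self-adjointness of the Laplacian. For spherical covariances, Maruyama and Ohnishi (2016, Sect. 2) condition on the pooled statistic, differentiate, and apply Stein's identity twice, obtaining KL loss as a limit of $\alpha$-divergences. Each of these arguments integrates by parts over all of $R^p$, which calls for control of the marginal and its derivatives at infinity. In Gamma models, Li and Komaki (2026, Prop. 3.2) avoid differentiation by combining the same kind of conditioning with Jensen's inequality. Their criterion concerns the marginal itself, as in (i), and does not reach the square root condition (ii).

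In Section 2, we prove both parts of the theorem by one argument. We use the density ratio formula of George et al. (2006) and George and Xu (2008), rederived below, and the conditioning just described. Our contribution is to replace the calculation of the risk derivative by the classical minimum principle for the heat equation. This takes a few lines and requires nothing at infinity beyond a lower bound that every marginal satisfies. It yields a lower bound on the risk reduction rather than an exact formula, and that is all the theorem needs.

One clause of the published theorem has to be corrected. Under (i), dominance is asserted there for every $\pi\ne\pi_U$. We prove this when $B$ has rank $p$. For every other $B$ it is false, and we identify the exceptional priors exactly. In Section 3, we obtain the extensions to subset models, linear subspaces, and multiple shrinkage as special cases.

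## 2. A MINIMUM PRINCIPLE FOR MINIMAX PREDICTIVE ESTIMATION

We first fix notation. Let $\Sigma_A=(A'A)^{-1}$ and $\Sigma_C=(A'A+B'B)^{-1}$. The least squares estimates from the observed and the pooled data are

$$\hat\beta_x=\Sigma_AA'x,\qquad \hat\beta_{x,y}=\Sigma_C(A'x+B'y).$$

They are jointly normal with mean $\beta$, covariance matrices $\Sigma_A$ and $\Sigma_C$, and cross-covariance $\Sigma_AA'A\Sigma_C=\Sigma_C$. Hence, as in Hausman (1978),

$$\hat\beta_x=\hat\beta_{x,y}+\xi,\qquad \xi\sim N_p(0,D)\ \text{ independent of }\hat\beta_{x,y}, \tag{4}$$

where $D=\Sigma_A-\Sigma_C=\Sigma_AB'B\Sigma_C$. The matrix $D$ is nonnegative definite and has the same rank as $B$.

With $H(\psi)$ denoting the Hessian of $\psi$, put

$$\Delta_D\psi=\operatorname{trace}\{H(\psi)D\},\qquad P_s\psi(z)=E\,\psi(z+\sqrt s\,\xi).$$

Because $P_s$ multiplies Fourier transforms by $\exp(-s\,t'Dt/2)$, the heat equation

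$$\partial_sP_s\psi=\tfrac12\Delta_DP_s\psi,\qquad s\ge0, \tag{5}$$

holds whenever $\psi$ is a normal density or a smooth function with compact support.

For $w\in[0,1]$, let $\Sigma_w=\Sigma_C+wD$, let $\phi_w$ be the $N_p(0,\Sigma_w)$ density, and define the marginal

$$m_w(z)=\int\phi_w(z-b)\,\pi(b)\,db. \tag{6}$$

This is $m_\pi(z;WV_wW')$ in the notation of George and Xu (2008), and $m_1(z)$ is their $m_\pi(z;WW')$. We write $E_{\beta,\Sigma}$ for expectation over $Z\sim N_p(\beta,\Sigma)$. The first lemma collects the routine facts we need about $m_w$.

**LEMMA 1.** *If $m_1$ is finite everywhere, then $m_w(z)$ is positive and smooth on $[0,1]\times R^p$, and for some constant $K\ge0$,*

$$\partial_wm_w=\tfrac12\Delta_Dm_w,\qquad \log m_w(z)\ge-K(1+\|z\|^2). \tag{7}$$

**Proof.** The matrix $\Sigma_w^{-1}-\Sigma_A^{-1}$ is nonnegative definite. So for $w\in[0,1]$ and bounded $z$, the kernel $\phi_w(z-b)$ and each of its derivatives in $(w,z)$ have a bound of the form $c\exp(c\|b\|-b'\Sigma_A^{-1}b/2)$. This bound is integrable against $\pi$, because $e^{c\|b\|}\le\sum_{s\in\{-c,c\}^p}e^{s'b}$ and $\int\exp(s'b-b'\Sigma_A^{-1}b/2)\pi(b)\,db$ is a multiple of $m_1(\Sigma_As)$. Thus $m_w$ is smooth and inherits the heat equation from $\phi_w=P_w\phi_0$.

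For the lower bound, restrict (6) to a ball of positive prior mass. For $b$ in that ball, $\log\phi_w(z-b)\ge-c(1+\|z\|^2)$ uniformly in $w$. ■

Next, we condition on the pooled estimate to express the risk difference as a single expectation.

**LEMMA 2.** *If $m_1$ is finite everywhere, then $\hat p_\pi(\cdot|x)$ is a probability density, and*

$$R_{KL}(\beta,\hat p_U)-R_{KL}(\beta,\hat p_\pi)=E_{\beta,\Sigma_C}\big[\log m_0(Z)-(P_1\log m_1)(Z)\big]. \tag{8}$$

**Proof.** As a function of $b$, the likelihood $p(x|b)$ is proportional to $\phi_1(\hat\beta_x-b)$. The denominator of (3) is therefore $m_1(\hat\beta_x)$ times its value under $\pi_U$. In particular it is finite and positive, so $\hat p_\pi(\cdot|x)$ integrates to one. In the same way, the numerator is $m_0(\hat\beta_{x,y})$ times its value under $\pi_U$. Thus

$$\Lambda:=\log\frac{\hat p_\pi(y|x)}{\hat p_U(y|x)}=\log m_0(\hat\beta_{x,y})-\log m_1(\hat\beta_x). \tag{9}$$

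Also,

$$\Lambda\le\log\frac{p(y|\beta)}{\hat p_U(y|x)}+\frac{\hat p_\pi(y|x)}{p(y|\beta)}.$$

The first term is a quadratic polynomial in $(x,y)$, and the second has mean one. Hence $\hat p_U$ has finite risk, the positive part of $\Lambda$ is integrable, and the risk difference is $E_\beta\Lambda$. By Fubini's theorem we may substitute (4) in (9) and integrate over $\xi$ first, which gives (8). ■

For completeness, we note that (9) also gives the minimaxity of $\hat p_U$, by the argument of George et al. (2006, Cor. 1). The risk of $\hat p_U$ is a constant $r$, because $\hat p_U(y+Bb|x+Ab)=\hat p_U(y|x)$. Under the prior $N_p(0,kI)$, the overall mean of (9) is a difference of two normal entropies. The Bayes risk is therefore $r-\frac12\log(|kI+\Sigma_A|/|kI+\Sigma_C|)$. This bounds the maximum risk of every rule from below, and it tends to $r$ as $k\to\infty$.

It remains to compare $\log m_0$ with $P_1\log m_1$. We do so with the following form of the minimum principle. The cutoff in its proof is a classical device from the study of nonnegative solutions of the heat equation; see Widder (1944).

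**LEMMA 3.** *Let $f_w(z)$ be smooth on $[0,1]\times R^p$, with $f_w(z)\ge-K(1+\|z\|^2)$ for some $K\ge0$. If $q_w:=-(\partial_w+\frac12\Delta_D)f_w$ is nonnegative everywhere, then*

$$f_0\ \ge\ P_1f_1+\int_0^1P_sq_s\,ds. \tag{10}$$

**Proof.** Adding $(K+1)\{1+\|z\|^2+(1-w)\operatorname{trace}D\}$ to $f$ changes neither $q$ nor $f_0-P_1f_1$. We may therefore assume that $f_w(z)\ge\|z\|^2$.

Let $\chi:R^p\to[0,1]$ be smooth with compact support, and put

$$g_w=P_{1-w}(\chi f_1)+\int_w^1P_{s-w}(\chi q_s)\,ds.$$

Then $g$ is bounded, and $(\partial_w+\frac12\Delta_D)g_w=-\chi q_w$ by (5). For $\varepsilon>0$, the function $h_w=f_w-g_w+\varepsilon(1-w)$ thus satisfies

$$(\partial_w+\tfrac12\Delta_D)h_w=-(1-\chi)q_w-\varepsilon<0. \tag{11}$$

Because $h_w(z)\ge\|z\|^2-\sup g$, it attains its minimum over $[0,1]\times R^p$. At a minimum with $w<1$, we would have $\partial_wh_w\ge0$ and a nonnegative definite Hessian, hence $\Delta_Dh_w\ge0$. This contradicts (11). So the minimum occurs at $w=1$, where $h_1=(1-\chi)f_1\ge0$.

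It follows that $f_0+\varepsilon\ge g_0$. Letting $\varepsilon\downarrow0$ and $\chi\uparrow1$ gives (10) by monotone convergence. ■

Lemma 3 can also be read probabilistically. If $Z_w$ is a Brownian motion with covariance $wD$ started at $z$, then $f_w(Z_w)+\int_0^wq_s(Z_s)\,ds$ is a local martingale by Itô's formula. After the first step of the proof it is nonnegative, hence a supermartingale, and this again gives (10).

We can now prove the theorem of George and Xu (2008). Let $\mathcal V$ be the column space of $D$. Call $\pi$ *flat along* $\mathcal V$ if $\pi(\cdot+v)=\pi$ almost everywhere for each $v\in\mathcal V$.

**THEOREM 1.** *Assume that $m_1$ is finite everywhere.*

*(i) If $\operatorname{trace}\{H(m_w)[\Sigma_A-\Sigma_C]\}\le0$ on $R^p$ for every $w\in[0,1]$, then $\hat p_\pi$ is minimax. It dominates $\hat p_U$ unless $\pi$ is flat along $\mathcal V$, in which case $\hat p_\pi=\hat p_U$. When $B$ has rank $p$, the only such prior is $\pi_U$, up to a constant factor.*

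*(ii) If $\operatorname{trace}\{H(\sqrt{m_w})[\Sigma_A-\Sigma_C]\}\le0$ on $R^p$ for every $w\in[0,1]$, then $\hat p_\pi$ is minimax. It dominates $\hat p_U$ if the inequality is strict at even one point $(w,z)$.*

*In both cases of dominance, the risk is strictly smaller at every $\beta$.*

**Proof.** Take $f_w=\log m_w$. The heat equation in (7) and the chain rule give

$$q_w=-(\partial_w+\tfrac12\Delta_D)\log m_w=\frac{(\nabla m_w)'D\,\nabla m_w}{2m_w^2}-\frac{\Delta_Dm_w}{m_w}=-\frac{2\Delta_D\sqrt{m_w}}{\sqrt{m_w}}. \tag{12}$$

The last two expressions are weighted versions of those in Stein (1981). Under either hypothesis they show that $q\ge0$. By Lemmas 1–3,

$$R_{KL}(\beta,\hat p_U)-R_{KL}(\beta,\hat p_\pi)\ \ge\ \int_0^1E_{\beta,\Sigma_w}\,q_w(Z)\,dw\ \ge\ 0, \tag{13}$$

so $\hat p_\pi$ is minimax. Because $q$ is continuous and each $\Sigma_w$ is positive definite, the integral in (13) is positive for every $\beta$ unless $q\equiv0$. This proves (ii).

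Under (i), $q\equiv0$ forces $D\nabla m_0\equiv0$ by (12), so $m_0(\cdot+v)=m_0$ for all $v\in\mathcal V$. The priors $\pi(\cdot+v)$ and $\pi$ then have the same marginal. By the uniqueness of Laplace transforms they agree almost everywhere, so $\pi$ is flat along $\mathcal V$.

Conversely, if $\pi$ is flat along $\mathcal V$, then so is $m_0$. Because $\xi$ takes values in $\mathcal V$, we get $m_1=P_1m_0=m_0$, and (9) vanishes. Finally, if $B$ has rank $p$, then $\mathcal V=R^p$, and a prior that is flat along $R^p$ is constant almost everywhere. ■

**Example (Rank-deficient future design)**

Let $B$ have rank less than $p$, as it must when $n<p$, and choose $a\ne0$ with $Da=0$. Any prior $\pi(\beta)=\rho(a'\beta)$ with finite $m_1$ is flat along $\mathcal V$. It satisfies (i) with equality and gives $\hat p_\pi=\hat p_U$. Taking $\rho(t)=e^{-t^2}$ shows that the exception in (i) cannot be limited to $\pi_U$.

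Such priors also show why the two terms in (8) are kept under one expectation. Take $A=I_2$, $B=(1,0)$, and $a=(0,1)'$. Let $\rho(t)=\exp(t^2/2-t\log\log t)$ for $t\ge3$ and $\rho(t)=0$ otherwise. Then

$$m_w(z)\propto e^{-z_2^2/2}\int_3^\infty e^{t(z_2-\log\log t)}\,dt<\infty.$$

For large $z_2$, put $N=\exp(e^{z_2-1})$. The interval $[N-1,N]$ contributes at least $e^{N-1}$ to the integral, so $E_{\beta,\Sigma_w}\log m_w(Z)=\infty$ for all $w$. Thus the function differentiated in the original proof can be identically infinite under the hypotheses of the theorem.

## 3. SUBSET MODELS, LINEAR SUBSPACES, AND MULTIPLE SHRINKAGE

George and Xu (2008) go on to consider priors that shrink only part of $\beta$, and finite mixtures of such priors. All of these have the form

$$\pi(\beta)=\sum_{j=1}^Jc_j\,\pi_j(M_j\beta), \tag{14}$$

where $c_j>0$ and $M_j$ has $p$ columns and full row rank. For a subset model, $M_j$ selects the coefficients thought to be near zero. For shrinkage toward a subspace, its rows form a basis of the orthogonal complement. Let $m_{j,w}$ be the convolution of $\pi_j$ with the $N(0,M_j\Sigma_wM_j')$ density.

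**COROLLARY 1.** *Let $\pi$ be given by (14), with every $m_{j,1}$ finite everywhere.*

*(i) If $\operatorname{trace}\{H(m_{j,w})M_jDM_j'\}\le0$ everywhere for all $j$ and all $w\in[0,1]$, then the conclusions of Theorem 1(i) hold.*

*(ii) If $J=1$ and $\operatorname{trace}\{H(\sqrt{m_{1,w}})M_1DM_1'\}\le0$ everywhere for all $w\in[0,1]$, then $\hat p_\pi$ is minimax. It dominates $\hat p_U$ if the inequality is strict somewhere.*

**Proof.** By (6), $m_w(z)=\sum_jc_j\,m_{j,w}(M_jz)$. For smooth $\psi$, the chain rule gives

$$\Delta_D(\psi\circ M_j)(z)=\operatorname{trace}\{H(\psi)(M_jz)\,M_jDM_j'\}.$$

Each hypothesis therefore implies its counterpart in Theorem 1. Strictness in (ii) carries over because $M_1$ is onto. ■

This recovers Theorems 2 and 3 of George and Xu (2008) and their subspace versions, with the exceptional priors described as in Theorem 1(i).
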